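\documentclass[aps,pre,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Limits of bootstrapped random matrix cascades: relations among products drawn from a finite pool}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Thick scattering media can be simulated cheaply by multiplying random matrices resampled from a pool. Byrnes, Greaves and Foreman showed that, in a Gaussian model, the resulting pair correlations decay with the matrix size. Here we determine how far this conclusion extends to correlations of all orders. Products drawn from a pool can satisfy exact identities, or relations. For Gaussian or Haar unitary pools each relation produces a mixed moment that does not decay, and for Haar unitary pools the products are asymptotically free precisely when there are no relations. We prove that the largest relation-free family among the $N!$ orderings of $N$ matrices has $N!/m!$ members if $N=2m+1$ and $(2-1/m)N!/m!$ members if $N=2m$. For products of $N$ factors chosen with replacement from $P$ matrices, the maxima are $P^{m+1}$ and $2P^m-P^{m-1}$. We then show that uniformly random resampling undergoes a discontinuous transition. For fixed $N\ge3$, $P\to\infty$ and $R\sim\theta P^{N/2}$ samples, the critical point is $\theta^2=(N-2)^{N-2}/(N-1)^{N-1}$. Below it the number of redundant samples is asymptotically Poisson with finite mean. Above it, with probability tending to one, the samples generate every possible product, and the rank of the free group they generate falls to $N(P-1)+1$.
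\end{abstract}

\maketitle

\section{Introduction}

Random matrix models describe wave transport in disordered media without resolving individual scatterers \cite{Beenakker}. In a cascaded model the medium is divided into sections, and its transfer matrix is the ordered product of their random transfer matrices \cite{MPK}. A statistical study needs many such products, and generating fresh factors for each of them is expensive. Byrnes, Greaves and Foreman \cite{BGF} analysed a bootstrapping scheme in which the factors are instead resampled from one or two stored pools. They considered zero mean Gaussian matrices of size $M$, with no factor repeated within a cascade. In that model the entries of two cascades are uncorrelated unless one is a reordering of the other, and distinct orderings have a correlation coefficient that is a negative power of $M$. This suggests that, when there are many scattering modes, nearly all of the cascades that a pool can produce may be treated as independent.

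Correlations among more than two cascades are governed by free probability. As $M\to\infty$, the normalised trace of a product of independent Gaussian or Haar unitary matrices and their adjoints survives only if the corresponding word cancels in a free group \cite{Voiculescu,NicaSpeicher,DubachPeled}. The question of how many cascades behave independently to all orders thus leads to subgroups of free groups, which can be studied with the foldings of Stallings \cite{Stallings,KM}.

Random families of words have a large literature. At low density they are typically free bases \cite{BNW}. The group that they define as relators collapses once their number passes roughly the square root of the number of available words \cite{Gromov,ARD}, and the location of this collapse has been refined for long words \cite{Duchin} and for words of length three \cite{ALS}. In the latter case the threshold is known to be sharp, by an argument that does not locate it exactly \cite{AFL}. Explicit thresholds governed by Catalan and Fuss--Catalan numbers are known for growth processes in random simplicial complexes \cite{KPS,LP}. The same numbers count cancellations among positive words and their inverses \cite{KempSpeicher,DubachPeled}. The square root scale is therefore to be expected. To our knowledge, however, neither the exact size of the largest free family of cascades nor the threshold for the subgroup generated by a random sample has been determined.

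In this work we find both. In Section~\ref{sec:relations} we define relations between cascades and identify the correlations they cause. In Section~\ref{sec:optimal} we give upper bounds on the size of a relation-free family, valid for every choice of sampling sequences, together with families that attain them. In Section~\ref{sec:random} we locate the point at which random resampling fails. Section~\ref{sec:general} discusses the scope of the results, and the proofs are collected in Appendix~\ref{app}.

\section{Relations between bootstrapped cascades}\label{sec:relations}

\subsection{Relations and rank}

Consider a pool of $P$ invertible $M\times M$ matrices $\mathbb X^{(1)},\dots,\mathbb X^{(P)}$. A cascade of length $N$ is specified by a word $w=\alpha_1\cdots\alpha_N$ in the letters $1,\dots,P$, and has the transfer matrix
\begin{equation}
\mathbb Z^{w}=\mathbb X^{(\alpha_1)}\cdots\mathbb X^{(\alpha_N)}.
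\end{equation}
Sampling \emph{with replacement} allows all $P^N$ words. Sampling \emph{without replacement} allows only words whose letters are distinct, although different words may share letters. For $P=N$ the latter words are the orderings studied in Ref.~\cite{BGF}.

We regard the sampled words $w_1,\dots,w_R$ as elements of the free group $\mathcal F$ on the $P$ letters. A formal product $w_{l_1}^{\epsilon_1}\cdots w_{l_n}^{\epsilon_n}$, with $n\ge1$ and $\epsilon_i=\pm1$, is \emph{reduced} if no two consecutive factors have the same index and opposite signs. It is a \emph{relation} if it is reduced and equals $1$ in $\mathcal F$. A relation is an exact identity between the transfer matrices, whatever the ensemble and the matrix size. For example,
\begin{equation}
\mathbb Z^{1234}(\mathbb Z^{2134})^{-1}\mathbb Z^{2143}(\mathbb Z^{1243})^{-1}=\mathbb I .
\label{eq:example}
\end{equation}
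A word sampled twice also gives a relation.

Let $H$ be the subgroup of $\mathcal F$ generated by the sample. It is itself free, and its rank $\rk H$ is the least number of elements that generate it. We have $\rk H\le R$, with equality precisely when the sample is relation-free \cite{KM}.

The last stage of the dual pool method fits the same description. The letters then label the members of the second pool, and $N$ is the number of these used in a cascade. Every relation in these letters remains a relation in the underlying thin-section matrices. The converse holds if the second pool is itself relation-free.

\subsection{Higher order correlations}

Suppose that the pool matrices are independent and are either Haar unitary or Gaussian, with independent entries of mean zero and variance $1/M$. Given a formal product $W$ of samples, let $\mathbb W$ be the corresponding matrix product with inverses replaced by adjoints, and set
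\begin{equation}
\tau(W)=\lim_{M\to\infty}M^{-1}\langle\tr\mathbb W\rangle .
\end{equation}
For Haar matrices, $\tau(W)$ is $1$ if $W=1$ in $\mathcal F$ and $0$ otherwise. For Gaussian matrices it is the number of noncrossing pairings that join each pool matrix in $\mathbb W$ to a copy of its adjoint \cite{Voiculescu,NicaSpeicher}. Such a pairing exists exactly when $W=1$. For reduced $W$ and either ensemble we therefore have
\begin{equation}
\tau(W)\ \begin{cases}\ge1&\text{if $W$ is a relation},\\ =0&\text{otherwise}.\end{cases}
\label{eq:moment}
\end{equation}
With fresh factors for each cascade, every such moment vanishes. The four cascades in Eq.~\eqref{eq:example} thus have a spurious joint correlation of order one, although all of their pair correlations tend to zero.

For a Haar unitary pool the criterion is complete. All limiting mixed moments agree with those of independent cascades, that is, the cascades are asymptotically free, if and only if the sample is relation-free. The distinction is already visible in the sample mean $\bar{\mathbb Z}=R^{-1}\sum_l\mathbb Z^{w_l}$. The limit of $M^{-1}\langle\tr(\bar{\mathbb Z}\bar{\mathbb Z}^\dagger)^g\rangle$ is $R^{-2g}$ times the number of solutions of
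\begin{equation}
w_{l_1}w_{l_2}^{-1}\cdots w_{l_{2g-1}}w_{l_{2g}}^{-1}=1 .
\label{eq:alternating}
\end{equation}
We show in Appendix~\ref{app:shortest} that a shortest relation can always be written in this form. Hence $\bar{\mathbb Z}$ has the same limiting singular value distribution as for independent cascades if and only if there is no relation.

\section{Enumeration of relation-free cascades}\label{sec:optimal}

We first ask how large a relation-free sample can be when the words are chosen freely.

\medskip\noindent\textbf{Result 1.} \emph{Let $N\ge2$ and $m=\lfloor N/2\rfloor$. Among the $N!$ orderings of $N$ matrices, the largest relation-free family has size}
\begin{equation}
F_{\rm ord}(N)=\begin{cases}N!/m!&N\text{ odd},\\ (2-1/m)\,N!/m!&N\text{ even}.\end{cases}
\label{eq:ord}
\end{equation}
\emph{For sampling with replacement from $P\ge2$ matrices, the largest size is}
\begin{equation}
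F_{\rm rep}(P,N)=\begin{cases}P^{m+1}&N\text{ odd},\\ 2P^m-P^{m-1}&N\text{ even}.\end{cases}
\label{eq:rep}
\end{equation}
\emph{For sampling without replacement, with $N$ fixed and $P\to\infty$, it is $[1-O(1/P)]F_{\rm rep}(P,N)$.}
\medskip

The proof is given in Appendix~\ref{app:optimal}, and small values are listed in Table~\ref{tab}. The optimal families are explicit. For odd $N$, one optimal family consists of the orderings whose first $m$ letters and last $m$ letters appear in the same relative order.

\begin{table}[t]
\centering
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
$N$&3&4&5&6&7&8\\ \hline\hline
$N!$&6&24&120&720&5,040&40,320\\
$F_{\rm ord}(N)$&6&18&60&200&840&2,940\\
$\theta_N$&0.500&0.385&0.325&0.286&0.259&0.238\\ \hline
\end{tabular}
\caption{The largest number of relation-free orderings, Eq.~\eqref{eq:ord}, and the critical constant for random resampling, Eq.~\eqref{eq:theta}.\label{tab}}
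\end{table}

Eq.~\eqref{eq:ord} gives $F_{\rm ord}(N)=(N!)^{1/2+o(1)}$. In the Gaussian model, all $N!$ orderings become pairwise uncorrelated as $M\to\infty$. Any family of more than $F_{\rm ord}(N)$ of them, however, has a spurious moment of order one. Eq.~\eqref{eq:rep} similarly bounds the saving in matrix generations, since any scheme that yields $R$ relation-free cascades needs $P\ge(R/2)^{1/\lceil N/2\rceil}$.

\section{Collapse threshold for random resampling}\label{sec:random}

In practice the words are drawn at random. To state the outcome, we define for $N\ge3$
\begin{equation}
\theta_N=\left[\frac{(N-2)^{N-2}}{(N-1)^{N-1}}\right]^{1/2}.
\label{eq:theta}
\end{equation}
For $0<\theta\le\theta_N$, let $B$ be the smallest positive root of $B=1+\theta^2B^{N-1}$, and put
\begin{equation}
\Lambda(\theta)=\tfrac12\left[(N-1)\ln B-(N-2)(B-1)\right].
\label{eq:Lambda}
\end{equation}
Finally, let $\mathcal F_N$ be the subgroup of elements of $\mathcal F$ whose exponents sum to a multiple of $N$. It contains every cascade of length $N$. Since it has index $N$, its rank is $N(P-1)+1$ by Schreier's formula.

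\medskip\noindent\textbf{Result 2.} \emph{Fix $N\ge3$ and $\theta>0$. Draw $R$ words independently and uniformly from those allowed by either sampling scheme, and let $P\to\infty$ with $R/P^{N/2}\to\theta$. If $\theta<\theta_N$, then}
\begin{equation}
R-\rk H\ \longrightarrow\ \mathrm{Poisson}\big(\Lambda(\theta)\big)
\label{eq:sub}
\end{equation}
\emph{in distribution. In particular, the sample is relation-free with limiting probability $e^{-\Lambda(\theta)}$. If $\theta>\theta_N$, then with probability tending to one}
\begin{equation}
H=\mathcal F_N,\qquad \rk H=N(P-1)+1 .
\label{eq:super}
\end{equation}

Eqs.~\eqref{eq:sub} and \eqref{eq:super} are proved in Appendices~\ref{app:sub} and \ref{app:super} respectively. The transition is discontinuous in two senses. The rank falls from order $P^{N/2}$ to order $P$. The probability of a relation-free sample also jumps to zero from a positive value, which is $\sqrt e/2\approx0.82$ for $N=3$. Above the threshold every possible cascade, whether sampled or not, is a product of the sampled matrices and their inverses.

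Comparison with Result~1 shows how much can be gained by designing the sample. For even $N$ the gain is the factor $2/\theta_N$, which behaves as $2\sqrt{eN}$ for large $N$. For odd $N$ it is $\sqrt P/\theta_N$, which grows with the pool. As an illustration, $10^4$ relation-free cascades of three factors can be built, with replacement, from a pool of exactly $100$ matrices. The asymptotic threshold for random resampling corresponds to a pool of about $740$.

\section{Routes to generalisation}\label{sec:general}

Results~1 and 2 are statements about words. The identities they force therefore hold for any pool of invertible matrices, including weakly scattering and flux conserving ones. Their interpretation through Eq.~\eqref{eq:moment} uses the Gaussian or Haar ensemble. For Gaussian pools, the absence of relations makes all reduced moments vanish but does not imply asymptotic freeness, because a moment such as $\tr(\mathbb Z_1\mathbb Z_1^\dagger\mathbb Z_2\mathbb Z_2^\dagger)$ detects a shared first factor. Relations concern the joint behaviour of the cascades, and do not bias averages of observables of a single cascade.

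Result~2 does not cover the critical point itself, nor lengths $N$ that grow with $P$. The exact optimum without replacement for $P>N$ also remains open. We note finally that Eq.~\eqref{eq:super} implies that the group with the sampled words as relators is cyclic of order $N$. That quotient may collapse earlier than the subgroup does, and we make no claim about its threshold.

\section{Conclusions}

We have determined the extent to which the decay of pair correlations in bootstrapped cascades carries over to higher orders. The obstruction is the set of relations among the sampled words, whose effect does not diminish with the number of scattering modes. The largest relation-free samples are given by Eqs.~\eqref{eq:ord} and \eqref{eq:rep}, and explicit families attain these limits. For fixed $N\ge3$ and a large pool, random resampling gives only a bounded number of redundant samples, in probability, below $\theta_NP^{N/2}$ realisations, and collapses completely above this value. These limits are generous for cascades of many factors. They are most relevant to the last stage of the dual pool method, where a cascade may consist of only a few stored matrices.

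\appendix

\section{Mathematical proofs}\label{app}

\subsection{Proof of Eqs.~\eqref{eq:ord} and \eqref{eq:rep}}\label{app:optimal}

Draw each sampled word as a directed loop of $N$ labelled edges through a common base vertex. A \emph{fold} identifies two edges with the same label and either the same initial vertex or the same terminal vertex. We use two facts due to Stallings \cite{Stallings,KM}. When no further fold is possible, the cycle rank of the graph equals $\rk H$. In any graph that admits no fold, distinct elements of the fundamental group spell distinct elements of $\mathcal F$.

Put $d_k=N-k$ for orderings and $d_k=P$ for sampling with replacement. The number of possible prefixes, or suffixes, of length $k$ is $a_k=d_0d_1\cdots d_{k-1}$, with $a_0=1$. In both cases the claimed maximum is $a_{m+1}$ for odd $N$ and $(2-1/d_m)a_m$ for even $N$.

\emph{Upper bound.} The edge at position $k$ of a word runs from level $k-1$ to level $k$, where the base vertex serves as both level $0$ and level $N$. Folds preserve positions and levels. For orderings they also preserve the set of letters read before a vertex. In the folded graph, a vertex at level $k$ therefore has at most $d_k$ outgoing and at most $d_{N-k}$ incoming edges.

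Let $e_k$ be the number of edges at position $k$, and $v_k$ the number of vertices at level $k$, with $v_0=v_N=1$. Then
\begin{equation}
\rk H=2+\sum_{k=1}^Ne_k-\sum_{k=0}^Nv_k .
\label{eq:euler}
\end{equation}
An edge at position $k$ is determined by the first $k$ letters of any word through it, and also by the last $N+1-k$ letters. Hence $e_k\le\min(a_k,a_{N+1-k})$. The degree bounds give
\begin{equation}
v_k\ge\begin{cases}e_{k+1}/d_k&k<N/2,\\ (e_m+e_{m+1})/(2d_m)&k=N/2,\\ e_k/d_{N-k}&k>N/2.\end{cases}
\end{equation}
On substituting into Eq.~\eqref{eq:euler}, each $e_k$ acquires a coefficient of the form $1-1/d_j$, $1-2/d_m$ (odd $N$), or $1-1/d_{m-1}-1/(2d_m)$ (even $N$). These are nonnegative, so we may replace $e_k$ by its upper bound. Since $a_k(1-1/d_{k-1})=a_k-a_{k-1}$, the sums telescope. For odd $N$ we obtain
\[
\rk H\le2+2(a_m-1)+a_{m+1}-2a_m=a_{m+1},
\]
and for even $N$ we obtain
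\[
\rk H\le2+2(a_m-1)-a_m/d_m=(2-1/d_m)a_m .
\]
A relation-free family has $R=\rk H$, which proves the bound.

\emph{Construction for odd $N$.} For each prefix $u$ of length $m$ and each allowed next letter $x$, take the word $uxv$. With replacement we set $v=u$. For orderings, $v$ lists the remaining letters in the same relative order as $u$. In both cases $x$ and $v$ determine $u$.

Join the tree of all prefixes of length at most $m$ and the tree of all such suffixes at the base vertex, and add one edge labelled $x$ from $u$ to $v$ for each word. This graph admits no fold. The two trees form a spanning tree, and each word uses its own remaining edge. The $a_{m+1}$ words are therefore a basis of the fundamental group, and are relation-free.

\emph{Construction for even $N$.} Write $d=d_m$. Partition the prefixes of length $m$ into classes of $d$ words with distinct last letters. Partition the suffixes of length $m$ into classes of $d$ words with distinct first letters, and match the two sets of classes. With replacement, match $\{ux\}_x$ to $\{yu\}_y$ for each word $u$ of length $m-1$. For orderings, use the classes of cyclic rotations, and match the classes on each letter set bijectively to those on its complement.

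In the prefix and suffix trees of depth $m$, identify the $2d$ leaves of each matched pair of classes. The resulting graph admits no fold. For each pair, choose a spanning tree of the complete bipartite graph between its two classes, and take the $2d-1$ corresponding concatenations. After the prefix and suffix trees of depth $m-1$ are contracted, each pair contributes two vertices joined by $2d$ edges, and the chosen loops form a basis for this part of the graph. We obtain $(2d-1)a_m/d$ relation-free words.

\emph{Sampling without replacement.} The upper bound $F_{\rm rep}$ still applies. In the constructions with replacement, add $1$ modulo $P$ to every letter of the second copy of $u$. For even $N$, choose the spanning tree to be the cycle $y\in\{x+1,x+2\}$ with one edge removed. Only a fraction $O(1/P)$ of the words then contain a repeated letter, and we discard them.

\subsection{Patterns and their enumeration}

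From now on $N\ge3$ is fixed, and implied constants may depend on it. A \emph{pattern} on $n$ labels is a sequence $\pi=(\pi_1,\dots,\pi_N)$ of partitions of these labels. A family of $n$ words \emph{obeys} $\pi$ if words in the same block of $\pi_k$ have the same $k$th letter. Let $E$ be the total number of blocks, $\sigma$ the number of singleton blocks, and $\Delta=\sum_b\big||b|-2\big|$ the \emph{defect}. Set
\begin{equation}
\phi=E-\frac{Nn}2=\sum_b\Big(1-\frac{|b|}2\Big)=\sigma-\frac\Delta2 .
\label{eq:phi}
\end{equation}

At most $P^E$ families obey $\pi$. In either sampling scheme there are $[1-o(1)]P^N$ allowed words. The expected number of $n$-element sets of samples that obey $\pi$, when labelled in increasing order of index, is therefore at most
\begin{equation}
[\theta+o(1)]^nP^{\phi}/n!\,,
\label{eq:first}
\end{equation}
where the $o(1)$ is independent of $n$ and $\pi$. For fixed $n$ this estimate is asymptotically exact, as is seen by giving the blocks distinct letters.

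The graph $\Gamma(\pi)$ is obtained from $n$ loops through a base vertex by identifying the edges in each block. Its $v_k$ vertices at level $k$, for $0<k<N$, are the blocks of the join of $\pi_k$ and $\pi_{k+1}$. Its cycle rank is $\rk\pi=E-\sum_{k=1}^{N-1}v_k$. The \emph{open graph} $\Gamma^\circ(\pi)$ is obtained by splitting the base vertex, so that each edge at position $1$ or $N$ ends in its own leaf. We call $\pi$ \emph{admissible} if $\Gamma^\circ(\pi)$ is connected and $\rk\pi\le n$.

\emph{Tree patterns.} We call $\pi$ a \emph{tree pattern} if each $\pi_k$ is a perfect matching and $\Gamma^\circ(\pi)$ is a tree. Then $n=2g$, and the tree has $2g$ leaves. At a vertex of level $k$ with $0<k<N$, the words link the incident edges into one cycle, in which positions $k$ and $k+1$ alternate. These cycles embed the tree in the plane so that the words are the arcs of its contour between consecutive leaves. Number the words along the contour, with the first traversed forwards. The contour then spells $w_1w_2^{-1}\cdots w_{2g}^{-1}$, so samples that obey a tree pattern satisfy a relation in which each of them occurs once.

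Let $A_g$ count the tree patterns numbered in this way. Equivalently, it counts plane trees with the stated alternation, rooted at a leaf of level $0$. There are $(2g)!A_g/(2g)$ tree patterns on $2g$ given labels.

Give each leaf the weight $\theta$. Let $\lambda_k$ and $\mu_k$ be the generating functions of the subtrees attached to the initial and terminal ends of an edge at position $k$. Then $\lambda_1=\mu_N=\theta$. Summing over the degree of a vertex at level $k$ gives
\begin{equation}
\lambda_{k+1}=\frac{\lambda_k}{1-\lambda_k\mu_{k+1}},\qquad
\mu_k=\frac{\mu_{k+1}}{1-\lambda_k\mu_{k+1}} .
\end{equation}
It follows that $\lambda_k\mu_k$ is independent of $k$, and that $B=1+\lambda_k\mu_k$ equals $(1-\lambda_k\mu_{k+1})^{-1}$. Thus $\mu_1=\theta B^{N-1}$ and
\begin{equation}
B-1=\sum_{g\ge1}A_g\theta^{2g}=\theta^2B^{N-1}.
\label{eq:gf}
\end{equation}
This is the equation of the Fuss--Catalan numbers,
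\[
A_g=\frac1{(N-2)g+1}\binom{(N-1)g}{g}.
\]
We have $A_g^{1/g}\to\theta_N^{-2}$, and the series converges at $\theta_N$, where $B-1=1/(N-2)\le1$. Integrating $(B-1)\,d\theta/\theta$ with the help of $\theta^2=(B-1)/B^{N-1}$ gives
\begin{equation}
\sum_{g\ge1}\frac{A_g\theta^{2g}}{2g}=\Lambda(\theta).
\label{eq:sumLambda}
\end{equation}

\emph{Admissible patterns.} We claim that, for a constant $C=C(N)$, the number of admissible patterns on $n$ labels with defect $\Delta$ is at most
\begin{equation}
n!\,\theta_N^{-n}(2n)^{C(\Delta+1)} .
\label{eq:count}
\end{equation}
To prove this we convert such a pattern into a forest in $O(D)$ operations, where $D=\Delta+1$.

If $n$ is odd, add a label that is a singleton at every position. At most $3\Delta+N$ pairs of a label and a position now lie in blocks of size other than two. Break these blocks into singletons, and pair the singletons arbitrarily within each position. This takes $O(D)$ splits and merges. Each changes $\rk\pi$, and the number $t$ of components of the open graph, by a bounded amount. We obtain a pattern of perfect matchings on $n'\le n+1$ labels, whose open graph has cycle rank $\rk\pi-n'+t=O(D)$.

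Next cut $O(D)$ edges to leave a forest, and prolong each loose end by an unbranched path to level $0$ or $N$. Each cut divides two words and so adds two labels. The result is a pattern on $n''=n+O(D)$ labels whose components are tree patterns. The number of such patterns with $t$ components is at most $n''!$ times the coefficient of $\theta^{n''}$ in $(B-1)^t$. That coefficient is at most $\theta_N^{-n''}$, since $B-1\le1$ at $\theta_N$.

Each operation can be undone by naming a position and a bounded number of labels. Moreover $\Delta\le Nn$, so that $t\le n''=O(n)$. Eq.~\eqref{eq:count} follows.

\subsection{Structure of a shortest relation}\label{app:shortest}

Take a relation of least length within any subfamily of the sample, and follow it as a closed walk in the Cayley tree of $\mathcal F$. Call the points between cyclically consecutive factors \emph{junctions}. Two junctions cannot be the same vertex, since the factors between them would form a shorter relation. Along the walk, the exponent sum is divisible by $N$ only at junctions. Each junction is therefore visited once, and a closed walk in a tree must turn back at such a vertex. Hence the signs alternate, and after a rotation the relation has the form of Eq.~\eqref{eq:alternating}. This argument holds for every $N$.

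Cancelling the letters in some order gives a noncrossing matching of them. Matched letters traverse the same edge of the tree, and so occupy the same position in their words. The two letters that meet at a junction are matched to each other. Furthermore, matched letters belong to samples with different indices. Otherwise their two factors would trace the same path and share both junctions, and the product would be $w_lw_l^{-1}$, which is not reduced.

Let $J$ be a nonempty interval of letters that is closed under the matching. The matched pairs in $J$ generate a pattern $\pi_J$ on the set of sample indices that $J$ meets, and these samples obey it. It has three properties.

(i) The open graph is connected, because consecutive factors share a block.

(ii) The rank $\rk\pi_J$ is at most the number of indices. To see this, start from one loop for each index and identify the matched edges from the innermost pairs outwards. When a pair is reached, the letters between its members already trace a closed path. The identification is therefore a fold, or does nothing, and cannot increase the cycle rank.

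(iii) We have $\sigma\le2N$, because singletons arise only from the two factors that $J$ may cover in part. If $J$ is the whole relation, then $\sigma=0$.

In particular, $\pi_J$ is admissible.

Suppose that $J$ is the whole relation and that $\Delta=0$. The successive indices are then partners under the matchings $\pi_N$ and $\pi_1$ in turn. The relation is thus a power of a product with distinct indices. Since $\mathcal F$ is torsion-free and the relation is shortest, the indices in the relation are distinct. Gluing a polygon along a noncrossing matching of its sides produces a tree, so in this case $\pi_J$ is a tree pattern.

\subsection{Proof of Eq.~\eqref{eq:sub}}\label{app:sub}

Let $\theta<\theta_N$ and fix $\gamma$ with $\theta/\theta_N<\gamma<1$. By Eqs.~\eqref{eq:first} and \eqref{eq:count}, for large $P$ the expected number of obeyed admissible patterns with parameters $n$, $\sigma$ and $\Delta$ is at most
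\begin{equation}
\gamma^nP^{\sigma}(2n)^C\left[(2n)^CP^{-1/2}\right]^{\Delta}.
\end{equation}
Choose $n_0=O(\ln P)$ such that $\gamma^{n_0}\le P^{-2N-1}$. Summing this bound shows that, with probability tending to one, no admissible pattern of either of the following kinds is obeyed:
\begin{align*}
&\text{(a)}\quad n_0\le n\le2n_0\ \text{ and }\ \sigma\le2N,\\
&\text{(b)}\quad n<n_0,\ \ \sigma=0\ \text{ and }\ \Delta\ge1 .
\end{align*}
We work on this event.

Consider a shortest relation in any subfamily, and suppose that it involves at least $n_0$ indices. Following an idea of Aizenman and Lebowitz \cite{AL}, we pass to an intermediate scale. Let $J$ be a shortest interval that is closed under the matching and meets at least $n_0$ indices. Either $J$ is a concatenation of two shorter closed intervals, or it is a matched pair enclosing one. It therefore meets at most $2n_0$ indices, and $\pi_J$ is of kind (a), a contradiction. The relation consequently involves fewer than $n_0$ indices. Since kind (b) is excluded, it has $\Delta=0$ and arises from a tree pattern.

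Let $\xi_g$ be the number of obeyed tree patterns on $2g$ samples, and let $\xi=\sum_{2g<n_0}\xi_g$. Tree patterns have $\phi=0$, so that $\langle\xi_g\rangle\to A_g\theta^{2g}/(2g)$. If two different tree patterns share a sample, their union has a block of size at least three. Otherwise all partners would agree, and connectedness would make the patterns equal. The union also has no singletons, so it has $\phi\le-1/2$.

Overlapping patterns of bounded size therefore contribute $o(1)$ to the joint factorial moments of the $\xi_g$, while disjoint patterns involve independent words. By the method of moments \cite{JLR}, any fixed number of the $\xi_g$ converge to independent Poisson variables. By Eq.~\eqref{eq:first}, the contribution of large $g$ to $\langle\xi\rangle$ is uniformly small. Eq.~\eqref{eq:sumLambda} now shows that $\xi$ converges to $\mathrm{Poisson}(\Lambda)$. The same estimates show that, with probability tending to one, the patterns counted by $\xi$ are disjoint.

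Delete one sample from each of these patterns. Each deleted word is a product of the other words in its pattern and their inverses, so $H$ is unchanged. The remaining words are relation-free, because a shortest relation among them would give a further tree pattern counted by $\xi$. Hence $\rk H=R-\xi$, which proves Eq.~\eqref{eq:sub}.

\subsection{Proof of Eq.~\eqref{eq:super}}\label{app:super}

Choose $\theta_1>\theta_N$ and $\eta>0$ with $\theta_1+N\eta<\theta$. The event $H=\mathcal F_N$ is preserved when words are added. We may therefore replace the sample by a slightly smaller Poisson sample and split it into independent batches. Each allowed word is present independently, with probability asymptotic to $\theta_1P^{-N/2}$ in a main batch and to $\eta P^{-N/2}$ in each of $N$ further batches. We use only words with distinct letters, so the proof covers both sampling schemes. Call two letters \emph{equivalent} if $Hx=Hy$.

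\emph{Step 1: many letters are equivalent.} Fix a large integer $g$. Take one of the $A_g$ numbered tree patterns and split the block $\{1,2g\}$ of $\pi_1$ into singletons. An \emph{open tree} is a sequence of $2g$ words from the main batch that obeys such a pattern, with different letters on different blocks. Its words are distinct, and
\begin{equation}
w_1w_2^{-1}\cdots w_{2g}^{-1}=xy^{-1},
\end{equation}
where $x$ and $y$ are the first letters of the \emph{end words} $w_1$ and $w_{2g}$. Thus $x$ and $y$ are equivalent. The split pattern has $\phi=1$, so the number $T$ of open trees satisfies
\begin{equation}
\langle T\rangle\sim LP,\qquad L=A_g\theta_1^{2g}.
\end{equation}
Since $\theta_1>\theta_N$, the constant $L$ grows exponentially with $g$.

We next consider pairs of open trees, with the second denoted by primes. There are at most $A_g^2(2g+1)^{2g}$ ways to choose their patterns and specify which words coincide. Each choice, together with any imposed equalities of end letters, generates a pattern on the union. It contributes at most $2(1+\theta_1)^{4g}P^\phi$ to the expected number of pairs. Only the first letters of the end words can be singletons, so Eq.~\eqref{eq:phi} gives $\phi\le2$. Three cases improve on this.

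(i) If the trees share a word, then $\phi\le3/2$. Indeed, $\phi=2$ requires four singletons and no block of size at least three. The partners of a shared word would then agree in the two trees. Following them along the contour would identify the end words, leaving only two singletons.

(ii) If $x=x'$, then $\phi\le1$. When $w_1\ne w_1'$ there are at most two singletons. When $w_1=w_1'$ there are at most three. In that case either some block has size at least three, or following partners shows that the trees are identical.

(iii) If the trees differ but $x=x'$ and $y=y'$, then $\phi\le1/2$. There are at most two singletons. If no block has size at least three, then $w_1\ne w_1'$ as in (ii), and at most one singleton remains.

By (i), the variance of $T$ is $O(P^{3/2})$, so $T\sim LP$ in probability. Let $Y_x$ be the number of different letters $y$ joined to $x$ by an open tree starting at $x$. By (iii), $\sum_xY_x\sim LP$ in probability. By (ii), $\langle\sum_xY_x^2\rangle\le C_gP$, where $\ln C_g=O(g\ln g)$.

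Put $S=\lceil gC_g\rceil$ and $c_s=\#\{x:Y_x\ge s\}$. By Markov's inequality, with probability at least $1-1/g-o(1)$ we have
\begin{align}
\sum_{s=1}^Sc_s&=\sum_x\min(Y_x,S)\nonumber\\
&\ge\sum_x\Big(Y_x-\frac{Y_x^2}{S}\Big)\ge\frac{LP}2 .
\end{align}
Some $s\le S$ then satisfies $sc_s\ge\kappa P$, where $\kappa=L/[2(1+\ln S)]$ tends to infinity with $g$. The letters counted by $c_s$ lie in equivalence classes of size at least $s$. We can therefore choose $\nu=\lfloor c_s/2s\rfloor$ disjoint groups, each consisting of $s$ equivalent letters. They occupy at most half of the alphabet.

\emph{Step 2: a positive fraction of letters are equivalent.} Outside these groups, choose disjoint sets $U_2,\dots,U_N$ of $\lfloor P/2N\rfloor$ letters each, and expose a new batch. For a suffix $v\in U_2\times\dots\times U_N$, say that a group is hit if $xv$ is present for some letter $x$ in it. These events are independent, with probability $q\sim s\eta P^{-N/2}$, and $\nu q\to0$ because $N\ge3$.

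Each suffix that hits exactly two groups makes them equivalent. Such suffixes give independent, uniformly distributed edges on the $\nu$ groups. The resulting random graph has mean degree asymptotic to
\[
(2N)^{1-N}\eta^2\nu s^2/P\ \ge\ [1-o(1)]\,(2N)^{1-N}\eta^2\kappa/2 ,
\]
which exceeds $2$ when $g$ is large. By the Erd\H{o}s--R\'enyi theorem \cite{JLR}, the graph has a component of linear size with probability tending to one. We obtain a set $U_1$ of mutually equivalent letters, disjoint from $U_2,\dots,U_N$, with $|U_1|\ge\delta P$ for a constant $\delta>0$ depending on $g$.

\emph{Step 3: the collapse spreads to every level.} We show by induction on $k\le N-1$ that all words in $U_1\times\dots\times U_k$ lie in a single right coset $o_k$ of $H$. Step~2 is the case $k=1$.

For $k\ge2$, expose a new batch. Join $x\in U_k$ to a suffix $v\in U_{k+1}\times\dots\times U_N$ if $uxv$ is present for some $u\in U_1\times\dots\times U_{k-1}$. The edges of this bipartite graph are independent, with a probability of order $\min(1,P^{k-1-N/2})$. An edge implies that $o_{k-1}x=Hv^{-1}$, so it suffices to show that $U_k$ lies in one component.

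If $k\le N-2$, the number of suffixes with at least two neighbours is of order $\min(P^{N-k},P^k)\ge P^2$. Choosing a random pair of neighbours for each gives that many independent uniform edges on $U_k$, and these connect it with probability tending to one.

If $k=N-1$, both sides have size of order $P$, and the edge probability is at least of order $P^{-1/2}$. The whole bipartite graph is then connected with probability tending to one. This also gives $o_{N-1}y=H$ for every $y\in U_N$. We set $o_0=o_N=H$.

Finally, expose the last batch. For any letter $x$ and position $k$, consider the words with $x$ at position $k$ and a letter of $U_j\setminus\{x\}$ at every other position $j$. The expected number present is of order $P^{N/2-1}\ge P^{1/2}$. By a union bound, with probability tending to one there is such a word for every $x$ and $k$. It follows that
\begin{equation}
o_{k-1}x=o_k\quad\text{for all $x$ and }1\le k\le N .
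\end{equation}
Every letter thus permutes the cosets $o_0,\dots,o_{N-1}$, so $H$ has index at most $N$. Since $H\subseteq\mathcal F_N$, we conclude that $H=\mathcal F_N$. The total probability of failure is at most $1/g+o(1)$, and $g$ is arbitrarily large. This completes the proof of Eq.~\eqref{eq:super}.

\begin{thebibliography}{99}

\bibitem{Beenakker} C.~W.~J. Beenakker, ``Random-matrix theory of quantum transport,'' Rev. Mod. Phys. \textbf{69}, 731 (1997).

\bibitem{MPK} P.~A. Mello, P.~Pereyra, and N.~Kumar, ``Macroscopic approach to multichannel disordered conductors,'' Ann. Phys. \textbf{181}, 290 (1988).

\bibitem{BGF} N.~Byrnes, G.~R.~W. Greaves, and M.~R. Foreman, ``Bootstrapping cascaded random matrix models: correlations in permutations of matrix products,'' arXiv:2405.02541 (2024).

\bibitem{Voiculescu} D.~Voiculescu, ``Limit laws for random matrices and free products,'' Invent. Math. \textbf{104}, 201 (1991).

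\bibitem{NicaSpeicher} A.~Nica and R.~Speicher, \emph{Lectures on the Combinatorics of Free Probability} (Cambridge University Press, 2006).

\bibitem{DubachPeled} G.~Dubach and Y.~Peled, ``On words of non-Hermitian random matrices,'' Ann. Probab. \textbf{49} (2021), arXiv:1904.04312.

\bibitem{Stallings} J.~R. Stallings, ``Topology of finite graphs,'' Invent. Math. \textbf{71}, 551 (1983).

\bibitem{KM} I.~Kapovich and A.~Myasnikov, ``Stallings foldings and subgroups of free groups,'' J. Algebra \textbf{248}, 608 (2002).

\bibitem{BNW} F.~Bassino, C.~Nicaud, and P.~Weil, ``Generic properties of subgroups of free groups and finite presentations,'' Contemp. Math. \textbf{677} (2016).

\bibitem{Gromov} M.~Gromov, \emph{Asymptotic Invariants of Infinite Groups} (Cambridge University Press, 1993).

\bibitem{ARD} C.~J. Ashcroft and C.~M. Roney-Dougal, ``On random presentations with fixed relator length,'' Comm. Algebra \textbf{48} (2020).

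\bibitem{Duchin} M.~Duchin, K.~Jankiewicz, S.~C. Kilmer, S.~Leli\`evre, J.~M. Mackay, and A.~P. S\'anchez, ``A sharper threshold for random groups at density one-half,'' Groups Geom. Dyn. \textbf{10} (2016).

\bibitem{ALS} S.~Antoniuk, T.~{\L}uczak, and J.~\'Swi\k{a}tkowski, ``Collapse of random triangular groups: a closer look,'' Bull. London Math. Soc. \textbf{46} (2014).

\bibitem{AFL} S.~Antoniuk, E.~Friedgut, and T.~{\L}uczak, ``A sharp threshold for collapse of the random triangular group,'' Groups Geom. Dyn. \textbf{11} (2017).

\bibitem{KPS} D.~Kor\'andi, Y.~Peled, and B.~Sudakov, ``A random triadic process,'' SIAM J. Discrete Math. \textbf{30} (2016).

\bibitem{LP} E.~Lubetzky and Y.~Peled, ``The threshold for stacked triangulations,'' Int. Math. Res. Not. (2023).

\bibitem{KempSpeicher} T.~Kemp and R.~Speicher, ``Strong Haagerup inequalities for free $\mathcal R$-diagonal elements,'' J. Funct. Anal. \textbf{251}, 141 (2007).

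\bibitem{AL} M.~Aizenman and J.~L. Lebowitz, ``Metastability effects in bootstrap percolation,'' J. Phys. A \textbf{21}, 3801 (1988).

\bibitem{JLR} S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski, \emph{Random Graphs} (Wiley, 2000).

\end{thebibliography}

\end{document}
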